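# Consistency and divergence for stochastic gradient Langevin dynamics with integrable test functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Harris ergodic Metropolis–Hastings chain estimates every posterior expectation that exists. For stochastic gradient Langevin dynamics (SGLD) with decreasing step-sizes $(\delta_m)_{m\ge1}$, the known laws of large numbers require the test function to be controlled by a Lyapunov function.

We study when SGLD is almost surely consistent for every test function that is integrable under the posterior. For every smooth dissipative target, multimodal or not, and bounded gradient noise with Lipschitz covariance, this holds if and only if $\delta_m=O(1/\log m)$. If the noise only has $2p_H$ moments and $\delta_m=m^{-\alpha}$, it holds for $\alpha>1/p_H$ and, in high dimension, can fail for every $\alpha<1/p_H$. The monotonicity of the step-sizes is essential: without it, the sharp integrability class is $L\log L$.

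## 1. Introduction

Data sets are now often too large for a sampler to visit every observation at every iteration. One of the most widely used Bayesian methods for this regime is the stochastic gradient Langevin dynamics (SGLD) algorithm of Welling and Teh (2011). It follows a discretized Langevin diffusion, estimates the drift from a subsample, and never rejects a move. The resulting errors are controlled by letting the step-sizes $\delta_m$ decrease to zero.

Teh, Thiery and Vollmer (2016) proved that the weighted averages of SGLD converge to the posterior expectation $\pi(\varphi)$ when $\varphi$ is bounded by a suitable power of a Lyapunov function. They also proved a central limit theorem and recommended the choice $\delta_m\asymp m^{-1/3}$. Later work has refined the error analysis of SGLD and its variants for smooth test functions and in Wasserstein distance (Vollmer et al., 2016; Paulin and Whalley, 2026; Ye et al., 2026).

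The algorithms that SGLD replaces come with a guarantee of a different kind. A positive Harris chain satisfies Birkhoff's ergodic theorem: its averages converge for *every* $\varphi\in L^1(\pi)$ (Meyn and Tweedie, 2009). This generality is used whenever samples are reweighted towards another distribution $\pi'$, since the ratio $d\pi'/d\pi$ is always integrable and need not be anything more.

In this paper we ask whether SGLD has the same guarantee. There are two reasons for doubt.

* The iterates do not have law $\pi$, and an integrable function can put its mass exactly where they are over-represented.
* Even the exact diffusion would be observed along an irregular grid of times, of order $m^{2/3}$ for the recommended step-sizes. For general ergodic flows, averages along such times can diverge even for bounded functions (Bergelson et al., 1994).

We show that Birkhoff's theorem nevertheless holds, and we locate its limits. It holds for every decreasing polynomial schedule when the gradient noise grows at most linearly, as it does for the usual subsampling estimators (Theorem 5). For bounded noise the exact condition is
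$$\sup_m\ \delta_m\log m<\infty .$$
This condition is the same for all the targets we consider, and it is necessary even with exact gradients (Theorem 9).

Under the moment assumption of Teh et al. (2016), with exponent $p_H$, the critical dimension-free schedule is $m^{-1/p_H}$ (Theorems 5 and 10). The recommended choice $m^{-1/3}$ is therefore consistent on $L^1(\pi)$ if the noise has more than six moments. With fewer than six it can diverge on a square-integrable function. Finally, the usual requirement that the step-sizes be *decreasing* is worth exactly one logarithm of integrability (Theorem 11).

These are statements about almost sure convergence. They give no rate, and none is available on all of $L^1(\pi)$ even for independent samples.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_p$ for the norm of $L^p(\pi)$ or for the $L^p$ norm of a random variable. The letters $c,C$ denote positive constants that may change from line to line, and $f\lesssim g$ means $f\le Cg$. Test functions are real-valued and Borel measurable.

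## 2. Stochastic Gradient Langevin Dynamics

Let $\pi$ be a positive probability density on $\mathbb R^d$ and set $b=\frac12\nabla\log\pi$. We denote by $X$ the stationary solution of the Langevin equation
$$dX_t=b(X_t)\,dt+dW_t. \tag{1}$$
This process is reversible. Its semigroup $(P_t)$ is therefore self-adjoint on $L^2(\pi)$, with generator $\mathcal A=\langle b,\nabla\rangle+\frac12\Delta$.

The algorithm has access to an estimate $\nabla\log\pi(\theta)+H(\theta,\mathcal U)$ of the gradient. Here $\mathcal U$ is an auxiliary random variable, $H$ is measurable and $\mathbf E\,H(\theta,\mathcal U)=0$. From a deterministic starting point $\theta_0$, it iterates
$$\theta_m=\theta_{m-1}+\delta_m\big\{b(\theta_{m-1})+\tfrac12H(\theta_{m-1},\mathcal U_m)\big\}+\delta_m^{1/2}\eta_m. \tag{2}$$
The $\eta_m$ are standard Gaussian, the $\mathcal U_m$ are copies of $\mathcal U$, and all are independent. The estimator of $\pi(\varphi)$ is
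$$\pi_m(\varphi)=\frac1{T_m}\sum_{k=1}^m\delta_k\,\varphi(\theta_{k-1}),\qquad T_m=\delta_1+\dots+\delta_m .$$
We call the algorithm **$L^1$-consistent** if, for every $\varphi\in L^1(\pi)$, we have $\pi_m(\varphi)\to\pi(\varphi)$ almost surely.

## 3. Assumptions and Stability Analysis

This section states the assumptions and compares the algorithm with the diffusion (1) over intervals of bounded duration.

### 3.1 Basic Assumptions

**Assumption 1.** The step-sizes are positive and non-increasing, $\delta_m\to0$ and $T_m\to\infty$.

**Assumption 2.** The drift $b$ is continuously differentiable with bounded derivative. There are constants $a,a'>0$ and an exponent $p_H\ge2$ such that
$$\langle\theta,b(\theta)\rangle\le-a|\theta|^2+a',\qquad \mathbf E|H(\theta,\mathcal U)|^{2p_H}\lesssim(1+|\theta|^2)^{p_H}.$$

These are the assumptions of Teh et al. (2016) for the Lyapunov function $1+|\theta|^2$, together with a bound on the derivative of the drift.

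Integrating $b$ along rays gives
$$C^{-1}e^{-C|\theta|^2}\le\pi(\theta)\le Ce^{-c|\theta|^2}. \tag{3}$$
Expanding the square in (2) gives $\mathbf E|\theta_m|^2\le(1-2a\delta_m+C\delta_m^2)\,\mathbf E|\theta_{m-1}|^2+C\delta_m$, so that
$$\sup_m\mathbf E|\theta_m|^2<\infty. \tag{4}$$

A density satisfies a logarithmic Sobolev inequality if the Hessian of $-\log\pi$ is bounded below and $\mathcal AV\le(C-c|\theta|^2)V$ for some smooth $V\ge1$ (Cattiaux et al., 2010). This applies here with $V=e^{a|\theta|^2/2}$. The semigroup is consequently hypercontractive (Gross, 1975) and has a spectral gap. We can thus fix $\tau\ge1$ such that, for all $t\ge\tau$ and $p,r>1$,
$$\mathbf E\,|F(X_0)\,G(X_t)|\le\|F\|_p\|G\|_r\quad\text{if }(p-1)(r-1)\ge\tfrac19, \tag{5}$$
$$\|P_tf\|_2\le\tfrac13\|f\|_2\quad\text{if }\pi(f)=0. \tag{6}$$

### 3.2 Stability

Moment bounds such as (4) cannot control a merely integrable function. We need bounds on the density of the iterates with respect to $\pi$, in $L^r$ for $r$ as large as the inverse step-size.

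Since the gradient noise will be truncated, we consider more general Markov chains
$$\theta_k=\theta_{k-1}+\delta_kb(\theta_{k-1})+\delta_k^{1/2}\{\eta_k+\zeta_k(\theta_{k-1},\mathcal U_k)\}. \tag{7}$$
Step $k$ is **$\varepsilon$-regular** if, for every $x$, the variable $\zeta=\zeta_k(x,\mathcal U)$ satisfies
$$\delta_k\le\varepsilon,\qquad|\zeta|^2\le\varepsilon,\qquad\mathbf E|\zeta|^4+|\mathbf E\zeta|^2\le\varepsilon\delta_k .$$
If $H$ is bounded, step $k$ of (2) is $C\delta_k$-regular.

A **block** is a set of consecutive steps $B=\{k+1,\dots,l\}$ whose duration $T_l-T_k$ lies in $[\tau,3\tau]$. When the step-sizes are at most one, any run of steps of duration at least $\tau$ can be cut into blocks.

Let $\nu_B$ be the law of $z=(X_{T_k},\dots,X_{T_l})$, and write $z_-$ and $z_+$ for the first and last entries of $z$. If $\mathsf q_i$ and $\mathsf p_t$ are the transition densities of (7) and (1), put
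$$D_B(z)=\prod_{i\in B}\frac{\mathsf q_i(z_{i-1},z_i)}{\mathsf p_{\delta_i}(z_{i-1},z_i)} .$$
Suppose that $\theta_k$ has density $f$ with respect to $\pi$. Then $(\theta_k,\dots,\theta_l)$ has density $f(z_-)D_B(z)$ with respect to $\nu_B$. Moreover $\theta_l$ has density $K_Bf$ with respect to $\pi$, where
$$\pi(g\,K_Bf)=\nu_B\big(f(z_-)\,D_B(z)\,g(z_+)\big). \tag{8}$$
The linear operator $K_B$ preserves integrals against $\pi$. Norms of $D_B$ are taken under $\nu_B$.

**Lemma 3 (Stability).** *Let Assumption 2 hold. There are constants $\varepsilon_0\in(0,1)$ and $c,C>0$, depending only on $\pi$, such that the following hold when all the steps involved are $\varepsilon$-regular with $\varepsilon\le\varepsilon_0$.*

1. *We have $\|D_B\|_s\le C$ for $2\le s\le c/\varepsilon$, and $\|D_B-1\|_4\le C\varepsilon^{1/6}$.*
2. *If $\pi(f)=0$, then $\|K_Bf\|_2\le\frac12\|f\|_2$. If $\pi(f)=1$, then $\|K_Bf-1\|_2\le\frac12\|f-1\|_2+C\varepsilon^{1/6}$.*
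3. *If $2^n\le c/\varepsilon$, then $\|K_{B_n}\cdots K_{B_1}f\|_{1+2^n}\le C\|f\|_2$.*
4. *Given $\theta_{k-1}=x$ with $|x|\le L$, the density of $\theta_k$ with respect to $\pi$ is at most $C_L\delta_k^{-d/2}$.*

The proof is in Appendix A. Its ingredients come from the analysis of Langevin algorithms in Rényi divergence (Vempala and Wibisono, 2019; Ganesh and Talwar, 2020; Chewi et al., 2022). The idea that small centred gradient errors are hidden by the Gaussian increment was used by Das et al. (2023).

### 3.3 Scope of the analysis

No convexity is required, and the positive results require no regularity of $H$ in $\theta$. By (3), the tails of the target lie between two Gaussian tails. Heavy-tailed posteriors and superlinear drifts are not covered. The dimension is fixed, and we do not track how the constants depend on it.

## 4. Riemann Sums along the Diffusion

Kolmogorov's strong law rests on the inequality $\sum_n\mathbf E\min(|Y|/n,1)^2\lesssim\mathbf E|Y|$. We need its analogue when the $n$-th variable is a Riemann sum of $\varphi(X_t)$ over the $n$-th block. These sums are not identically distributed, because the grid changes with $n$.

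Riemann sums of integrable functions behave well along nested grids (Jessen, 1934), but can diverge without nesting (Rudin, 1964). The next result shows that for a reversible diffusion, monotonicity can replace nesting.

Cut the steps after some index into consecutive blocks $B_1,B_2,\dots$, and set
$$Y_n(\varphi)=\sum_{k\in B_n}\delta_k\,\varphi(X_{T_{k-1}}).$$

**Theorem 4 (Riemann sums).** *Under Assumptions 1 and 2, every $\varphi\ge0$ satisfies*
$$\sum_{n\ge1}\mathbf E\min\{Y_n(\varphi)/n,\,1\}^2\le C\,\pi(\varphi). \tag{9}$$

At each time scale, the proof splits $\varphi$ into three parts. One is supported on a set that the grid is unlikely to hit, one has sums with a small second moment, and one has a small integral. The three costs are paid for by the decrease of a single variational quantity. The argument is in the spirit of the Calderón–Zygmund decomposition and of strong capacitary inequalities (Maz'ya, 2011).

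**Proof.** We may assume that $\pi(\varphi)<\infty$. Let $\|v\|_+^2=\pi(v^2+\frac12|\nabla v|^2)$ be the quadratic form of $1-\mathcal A$. For $\gamma>0$, define on $L^2(\pi)$
$$\mathcal E_\gamma(u)=\inf_v\big\{\|v\|_+^2+\gamma^{-1}\|u-v\|_2^2\big\},\qquad\mathcal N_\gamma(g)=\gamma\|g\|_2^2+\pi\big(g\,(1-\mathcal A)^{-1}g\big).$$
By the spectral theorem, these are the quadratic forms of two bounded positive operators that are inverse to each other.

The form $\mathcal E_\gamma$ increases when $\gamma$ decreases. Replacing $v$ by $\min(v,1)$ shows that $\mathcal E_\gamma(\min(u,1))\le\mathcal E_\gamma(u)$.

**Two estimates on one block.** Suppose that the step-sizes of $B_n$ lie in $[\gamma',\gamma]$. We claim that, for $u,g\in L^2(\pi)$,
$$\mathbf E\max_{k\in B_n}u(X_{T_{k-1}})^2\le C\,\mathcal E_{\gamma'}(u),\qquad\mathbf E\,Y_n(g)^2\le C\,\mathcal N_\gamma(g). \tag{10}$$

For the first bound, let $v$ be smooth with compact support and put $S=3\tau$. Let $M_t=v(X_t)-v(X_0)-\int_0^t\mathcal Av(X_s)\,ds$, and let $\bar M$ be the same martingale for the reversed process $(X_{S-t})$. Then, as in Lyons and Zheng (1988),
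$$2\{v(X_t)-v(X_0)\}=M_t-(\bar M_S-\bar M_{S-t}).$$
Both martingales have variance $S\,\pi(|\nabla v|^2)$ at time $S$. Doob's inequality and stationarity give $\mathbf E\max_{k\in B_n}v(X_{T_{k-1}})^2\le C\|v\|_+^2$. This extends by density to all $v$ with $\|v\|_+<\infty$.

The block has at most $S/\gamma'$ steps, so the same maximum for $u-v$ has expectation at most $(S/\gamma')\|u-v\|_2^2$. Optimizing over $v$ proves the first bound.

For the second bound, $\Gamma(t)=\pi(gP_tg)$ is non-negative and non-increasing, by the spectral theorem. Since $\delta_l\le\delta_{l-1}$, for each $k\in B_n$ we have
$$\sum_{l\in B_n,\ l>k}\delta_l\,\Gamma(T_{l-1}-T_{k-1})\le\int_0^S\Gamma(t)\,dt\le e^S\,\pi\big(g\,(1-\mathcal A)^{-1}g\big).$$
The diagonal terms of $\mathbf EY_n(g)^2$ add up to at most $S\gamma\|g\|_2^2$. This proves (10).

**A variational quantity.** For $0\le\psi\in L^1(\pi)$ and $t>0$, let
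$$J(\psi;\gamma,t)=\sup_{0\le u\le1}\big\{\pi(\psi u)-t\,\mathcal E_\gamma(u)\big\}\in[0,\pi(\psi)].$$
The set $\{0\le u\le1\}$ is weak-$*$ compact in $L^\infty(\pi)$, and the functional is upper semicontinuous on it. Hence the supremum is attained.

Since the two forms are inverse to each other, $-t\mathcal E_\gamma(u)=\inf_g\{\mathcal N_\gamma(g)/(4t)-\pi(gu)\}$. The expression $\pi((\psi-g)u)+\mathcal N_\gamma(g)/(4t)$ is continuous and affine in $u$, which ranges over a compact convex set. It is continuous and convex in $g$. The minimax theorem (Sion, 1958) therefore gives
$$J(\psi;\gamma,t)=\inf_{g\in L^2(\pi)}\Big\{\pi\big((\psi-g)_+\big)+\frac{\mathcal N_\gamma(g)}{4t}\Big\}. \tag{11}$$

**Telescoping.** For $j\ge0$ let $t_j=4^j$, and let $\gamma_j$ be the first step-size of block number $t_j$. By monotonicity, the blocks with $t_j\le n<t_{j+1}$ have all their step-sizes in $[\gamma_{j+1},\gamma_j]$.

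Put $J_j=J(\varphi;\gamma_j,t_j)$. Let $u_j$ be a maximizer for $J_{j+1}$, and set $\varphi_j=\varphi\,\mathbf 1\{u_j\le1/2\}$. For any $0\le v\le1$, the function $w=\min(u_j+v/2,1)$ satisfies
$$\pi(\varphi w)\ge\pi(\varphi u_j)+\tfrac12\pi(\varphi_jv),\qquad\mathcal E_{\gamma_j}(w)\le2\,\mathcal E_{\gamma_{j+1}}(u_j)+\tfrac12\mathcal E_{\gamma_j}(v).$$
Use $w$ as a competitor for $J_j$, and note that $\pi(\varphi u_j)=J_{j+1}+4t_j\mathcal E_{\gamma_{j+1}}(u_j)$. Taking the supremum over $v$ yields
$$2t_j\,\mathcal E_{\gamma_{j+1}}(u_j)+\tfrac12J(\varphi_j;\gamma_j,t_j)\le J_j-J_{j+1}. \tag{12}$$

Now let $t_j\le n<t_{j+1}$ and $g\in L^2(\pi)$. If $u_j\le1/2$ at all the points $X_{T_{k-1}}$, $k\in B_n$, then
$$Y_n(\varphi)=Y_n(\varphi_j)\le|Y_n(g)|+Y_n\big((\varphi_j-g)_+\big).$$
For $x,y\ge0$ we have $\min(x+y,1)^2\le2x^2+2y$. Hence, in all cases,
$$\min\Big\{\frac{Y_n(\varphi)}n,1\Big\}^2\le4\max_{k\in B_n}u_j(X_{T_{k-1}})^2+\frac{2Y_n(g)^2}{t_j^2}+\frac{2Y_n((\varphi_j-g)_+)}{t_j}.$$
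Take expectations using (10), and then the infimum over $g$ using (11). The result is at most
$$C\big\{\mathcal E_{\gamma_{j+1}}(u_j)+t_j^{-1}J(\varphi_j;\gamma_j,t_j)\big\}.$$
There are $3t_j$ such values of $n$. By (12), they contribute at most $C(J_j-J_{j+1})$ to the sum (9). Summing over $j$ gives at most $CJ_0\le C\pi(\varphi)$. ∎

## 5. Consistency

Laws of large numbers for Euler schemes with decreasing steps go back to Lamberton and Pagès (2002). Their method, which Teh et al. (2016) adapted to stochastic gradients, proves weak convergence of $\pi_m$. It reaches almost everywhere continuous functions under a growth condition, which can be polynomial or exponential (Pagès and Rey, 2019). With exact gradients, there are also error bounds for bounded measurable functions (Durmus and Moulines, 2019) and total variation bounds for the iterates (Pagès and Panloup, 2023). To our knowledge, the following result is new even when $H=0$.

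**Theorem 5 (Consistency).** *Let Assumptions 1 and 2 hold. The SGLD algorithm is $L^1$-consistent under either of the following conditions.*

*(i) For some $\beta\in[0,1]$, we have $|H(\theta,\mathcal U)|\lesssim(1+|\theta|)^\beta$ and $\delta_m=O\big((\log m)^{-1-2\beta}\big)$.*

*(ii) For some $\alpha>1/p_H$, we have $\delta_m=O(m^{-\alpha})$.*

**Proof.** It suffices to treat $\varphi\ge0$. We first prove the result for a truncated chain, following the scheme of Etemadi (1981). We then show that, with high probability, the truncation is never active.

**The truncated chain.** By (3), we can fix $R$ such that $\pi(|\theta|>R\sqrt{\log k})\le k^{-4(d+2)}$ for all large $k$. Let $h_k=\infty$ in case (i) and $h_k=(\delta_k\log k)^{-1/2}$ in case (ii). Define
$$\zeta_k(x,u)=\tfrac12\delta_k^{1/2}H(x,u)\,\mathbf 1\big\{|x|\le R\sqrt{\log k},\ |H(x,u)|\le h_k\big\}.$$

In case (i), this variable is centred and $|\zeta_k|^2\lesssim\delta_k(\log k)^\beta$. In case (ii), we have
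$$|\zeta_k|^2\le\frac1{\log k},\qquad\mathbf E|\zeta_k|^4\lesssim\delta_k^2\log^2k,\qquad|\mathbf E\zeta_k|\lesssim\frac{\delta_k^{1/2}\log k}{h_k}=\delta_k\log^{3/2}k .$$
In both cases there is a constant $A$ such that step $k$ of (7) is $(A/\log k)$-regular for all large $k$.

Fix $L$, and take a large index $k_0$ with $\delta_{k_0}\ge k_0^{-2}$. There are infinitely many such indices, because $T_m\to\infty$. Condition on $\theta_{k_0-1}=x$, where $|x|\le L$. From this point, run the chain $\tilde\theta$ given by (7), with the same $\eta_k$ and $\mathcal U_k$ as the algorithm.

Cut the steps after $k_0$ into blocks $B_n$, of durations $\tau_n$, and write $\nu_n,D_n,K_n$ for the objects of Section 3.2. Let $f_0$ be the density of $\tilde\theta_{k_0}$ and let $f_n=K_nf_{n-1}$. The path of $\tilde\theta$ on $B_n$ has density $\rho_n=f_{n-1}(z_-)D_n$ with respect to $\nu_n$. Parts 2 and 4 of Lemma 3 give
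$$\sup_n\|f_n\|_2\le C_Lk_0^d,\qquad\|f_n-1\|_2\to0. \tag{13}$$

**Domination.** For large $n$, put $\varepsilon=2A/\log n$, and let $r=2^i$ be the largest power of two not exceeding $c/\varepsilon$. Then $r\gtrsim\log n$. All the steps of $B_{n-i},\dots,B_n$ have index at least $\sqrt n$, so they are $\varepsilon$-regular. Parts 1 and 3 of Lemma 3, together with (13), give
$$\|f_{n-1}\|_r+\|D_n\|_r\le C .$$

Consider the set of paths $G_n=\{f_{n-1}(z_-)\le\Lambda,\ D_n\le\Lambda\}$. For a large enough constant $\Lambda$ and all large $n$, Markov's inequality gives
$$\nu_n(G_n^c)\le2(C/\Lambda)^r\le n^{-4}.$$
Since $\|\rho_n\|_2\le\|f_{n-1}\|_4\|D_n\|_4\le C$, the path of $\tilde\theta$ lies outside $G_n$ with probability $O(n^{-2})$.

We now view $Y_n=\sum_{k\in B_n}\delta_k\varphi(z_{k-1})$ as a function of the path. Set
$$Z_n=\min(Y_n,n)\,\mathbf 1_{G_n},\qquad v_n^2=\nu_n\big(\min(Y_n,n)^2\big).$$
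Theorem 4 states that $\sum_nv_n^2/n^2<\infty$. From here on, $\mathbf P$ and $\mathbf E$ refer to the chain $\tilde\theta$. Because $\rho_n\le\Lambda^2$ on $G_n$, we have $\mathbf P(G_n,\,Y_n>n)\le\Lambda^2v_n^2/n^2$. By the Borel–Cantelli lemma, almost surely $Z_n=Y_n$ for all large $n$.

**Means.** We have $\mathbf EZ_n=\nu_n\big(\rho_n\mathbf 1_{G_n}\min(Y_n,n)\big)$. The factor $\rho_n\mathbf 1_{G_n}$ is bounded by $\Lambda^2$. By (13) and part 1 of Lemma 3, it tends to one in $\nu_n$-probability.

Under $\nu_n$, the variable $Y_n/\tau_n$ is a convex combination of variables distributed as $\varphi(X_0)$. These combinations form a uniformly integrable family. Therefore
$$\mathbf EZ_n-\tau_n\pi(\varphi)\to0. \tag{14}$$

**Covariances.** Define the conditional expectations $g_n=\nu_n(\rho_nZ_n\mid z_+)$ and $w_n=\nu_n(D_nZ_n\mid z_-)$. By the definition of $G_n$,
$$\mathbf EZ_n=\pi(g_n)\le\|g_n\|_2\le\Lambda^2v_n,\qquad\|w_n\|_2\le\Lambda v_n,\qquad\mathbf EZ_n^2\le\Lambda^2v_n^2 .$$
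For $l>n$, the Markov property gives
$$\operatorname{Cov}(Z_n,Z_l)=\pi\big(w_l\,K_{l-1}\cdots K_{n+1}(g_n-f_n\,\mathbf EZ_n)\big).$$
The function $g_n-f_n\mathbf EZ_n$ has mean zero. By part 2 of Lemma 3 and (13), the covariance is at most a constant times $\Lambda^32^{-(l-n)}v_nv_l$ in absolute value. Hence
$$\operatorname{Var}\Big(\sum_{n\le N}Z_n\Big)\lesssim\Lambda^3\sum_{n\le N}v_n^2. \tag{15}$$

Fix $\lambda>1$ and let $N_j=\lfloor\lambda^j\rfloor$. By (15),
$$\sum_jN_j^{-2}\operatorname{Var}\Big(\sum_{n\le N_j}Z_n\Big)\lesssim\sum_n\frac{v_n^2}{n^2}<\infty .$$
Together with (14), this shows that $\sum_{n\le N_j}Y_n\big/\sum_{n\le N_j}\tau_n\to\pi(\varphi)$ almost surely.

Consecutive denominators have ratio at most $1+3(\lambda-1)+o(1)$, and the partial sums are monotone because $\varphi\ge0$. Letting $\lambda\downarrow1$ shows that the weighted averages of $\varphi(\tilde\theta_k)$ converge almost surely to $\pi(\varphi)$.

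**Removing the truncation.** By (13), $\|\rho_n\|_{4/3}\le\|f_{n-1}\|_2\|D_n\|_4\le C_Lk_0^d$ for every $n$. Hölder's inequality and the choice of $R$ give
$$\sum_{k\ge k_0}\mathbf P\big(|\tilde\theta_k|>R\sqrt{\log k}\big)\le C_Lk_0^d\sum_{k\ge k_0}k^{-d-2}\le\frac{C_L}{k_0}.$$
In case (ii), we also have $\mathbf P(|H(x,\mathcal U)|>h_k)\lesssim(\delta_k\log^2k)^{p_H}$ whenever $|x|\le R\sqrt{\log k}$. This is summable, since $\alpha p_H>1$.

Thus the probability that $\theta$ and $\tilde\theta$ ever differ tends to zero as $k_0\to\infty$, uniformly in $|x|\le L$. By (4), the probability that $\pi_m(\varphi)$ does not converge to $\pi(\varphi)$ is at most $C/L^2$. As $L$ is arbitrary, this probability is zero. ∎

**Remark 6 (Other weights).** Let $\omega_m$ be positive weights with partial sums $\Omega_m\to\infty$. Suppose that $r_m=\omega_m/\delta_m$ is monotone and that $r_mT_m\lesssim\Omega_m$. Then
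$$\sum_{k<m}|r_{k+1}-r_k|\,T_k=|r_mT_m-\Omega_m|\lesssim\Omega_m ,$$
and summation by parts transfers Theorem 5 to the $\omega$-weighted averages. This includes the unweighted average when $\delta_m\asymp m^{-\alpha}$ with $0<\alpha<1$.

**Remark 7 (Higher integrability).** If $H$ is bounded and $\varphi\in L^p(\pi)$ for some $p\in(1,2]$, then Assumptions 1 and 2 alone give $\pi_m(\varphi)\to\pi(\varphi)$ almost surely.

In this case no truncation of the noise is needed, and for each fixed $r$ the norms $\|f_n\|_r$ and $\|D_n\|_r$ are eventually bounded. Repeat the proof with $\Lambda$ replaced by $n^{(p-1)/4}$, using $v_n^2\lesssim n^{2-p}$. The exceptional probabilities remain summable, and the variance in (15) is $O(N^{2-(p-1)/4})$. The limit (14) follows from Hölder's inequality, since $\|\rho_n\mathbf 1_{G_n}-1\|_r\to0$ for each $r$.

## 6. Slow Step-Sizes, Heavy-Tailed Gradients, and Non-Monotone Schedules

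In this section we show that three hypotheses of Theorem 5 cannot be relaxed: the logarithmic decay in (i) when $\beta=0$, the exponent $1/p_H$ in (ii), and the monotonicity in Assumption 1.

### 6.1 Slow step-sizes

For a standard Gaussian target in one dimension, exact gradients and a constant step-size $\delta$, the stationary variance is $(1-\delta/4)^{-1}$. The stationary density is then proportional to $\pi(\theta)e^{\delta\theta^2/8}$. A run of length $m$ reaches $\theta^2\approx2\log m$, where the extra factor is $m^{\delta/4}$. This suggests that $\delta_m\log m$ must stay bounded.

To make this rigorous for a general target, we follow the diffusion backwards from a distant point and accumulate the following one-step bound, proved in Appendix B.

**Lemma 8.** *Let Assumption 2 hold. Suppose that $H$ is bounded, and that $\nabla b$ and $\theta\mapsto\operatorname{Cov}H(\theta,\mathcal U)$ are Lipschitz. Let $\mathsf q$ be the transition density of (2) with step-size $\delta\le1$. For fixed $x$ and $y\sim P_\delta(x,\cdot)$,*
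$$\mathbf E\log\frac{\mathsf q(y,x)}{\mathsf p_\delta(y,x)}\ge\frac\delta2\big\{|b(x)|^2-\mathbf E|b(y)|^2\big\}-C\delta^{3/2}\big(1+\delta^{1/2}|x|\big)^3 .$$

**Theorem 9 (Exact step-size condition).** *Under Assumption 1 and the hypotheses of Lemma 8, the SGLD algorithm is $L^1$-consistent if and only if $\sup_m\delta_m\log m<\infty$. If this condition fails, there is a smooth non-negative $\varphi\in L^1(\pi)$ with $\limsup_m\pi_m(\varphi)=\infty$ almost surely.*

**Proof.** Sufficiency is Theorem 5(i) with $\beta=0$. Suppose now that $\delta_m\log m$ is unbounded.

**Choice of times.** Let $m_j$ be the first index with $T_{m_j}\ge2^j$, and let $\gamma_j=\delta_{m_j}$. If $m_j\le m<m_{j+1}$, then $m\delta_m\le T_m<2^{j+1}$, so
$$\delta_m\log m\le(j+1)\gamma_j+\delta_m\log(1/\delta_m).$$
Hence $j\gamma_j$ is unbounded. From now on $j\to\infty$ along the indices at which $j\gamma_j$ reaches a new maximum. Then $j\gamma_j\to\infty$, and $\gamma_{j-2}\le2\gamma_j$ for $j\ge4$. Writing $\gamma=\gamma_j$, we have $\gamma\le\delta_k\le2\gamma$ for $m_{j-2}\le k\le m_j$.

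Fix $R\ge1$, and let $A_j$ be a unit ball whose centre has norm $R\gamma^{-1/2}$. By (3),
$$\pi(A_j)\ge e^{-CR^2/\gamma}=2^{-o(j)}. \tag{16}$$
We will prove that
$$\mathbf P\Big(\pi_{m_j}(A_j)\ge\tfrac14e^{a^2R^2/2}\,\pi(A_j)\Big)\to1. \tag{17}$$

By dominated convergence, it is enough to prove this conditionally on $\theta_{k_0-1}$, where $k_0$ is fixed and all steps from $k_0$ on are $\varepsilon_0$-regular. Let $f^{(k)}$ be the conditional density of $\theta_k$ with respect to $\pi$. Parts 2 and 4 of Lemma 3 give $\|f^{(k)}-1\|_2\to0$.

**Over-representation of $A_j$.** Let $m_{j-1}\le k<m_j$. All estimates below are uniform in this range of $k$.

The steps between $m_{j-2}$ and $m_j$ are $\varepsilon$-regular with $\varepsilon=C\gamma$. Let $n$ be the largest integer with $2^n\le c/\varepsilon$, so that $n\asymp\log(1/\gamma)=O(\log j)$. Going backwards from $k$, form $n$ consecutive blocks, which cover the steps $k'+1,\dots,k$. For large $j$ we have $k'\ge m_{j-2}$. Let $K$ be the composition of their operators and $D$ the product of their likelihood ratios. Jensen's inequality gives
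$$\pi(\mathbf 1_{A_j}K1)=\mathbf E\big[D\,;\,X_{T_k}\in A_j\big]\ge\pi(A_j)\exp\mathbf E\big[\log D\mid X_{T_k}\in A_j\big].$$

By reversibility, under this conditioning the process $\bar X_t=X_{T_k-t}$ solves (1), started from $\pi(\cdot\mid A_j)$. Itô's formula and Assumption 2 give
$$\mathbf E|\bar X_t|^2\le e^{-2at}\,\mathbf E|\bar X_0|^2+C,\qquad\mathbf E|\bar X_t|^4\le\mathbf E|\bar X_0|^4+C .$$
Put $s_i=\mathbf E|b(\bar X_{T_k-T_i})|^2$. Apply Lemma 8 to each factor of $D$, and then sum by parts using $\delta_i\ge\delta_{i+1}$. This gives
$$\mathbf E\big[\log D\mid X_{T_k}\in A_j\big]\ge\sum_{i=k'+1}^k\frac{\delta_i}2(s_i-s_{i-1})-C_R\,n\gamma^{1/2}\ge\frac\gamma2s_k-\gamma s_{k'}-o(1).$$
Since $|b(x)|\ge a|x|-a'/|x|$, we have $\gamma s_k\ge a^2R^2-o(1)$. Moreover $\gamma s_{k'}\lesssim\gamma+R^2e^{-2a\tau n}\to0$. Hence
$$\pi(\mathbf 1_{A_j}K1)\ge\big(e^{a^2R^2/2}-o(1)\big)\pi(A_j).$$

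The true density is $f^{(k)}=K1+K(f^{(k')}-1)$. By part 3 of Lemma 3, the second term tends to zero in $L^r(\pi)$, where $r=1+2^n\gtrsim1/\gamma$. By Hölder's inequality and (16), its integral over $A_j$ is at most $o(1)\,\pi(A_j)^{1-1/r}=o(\pi(A_j))$ in absolute value. Therefore
$$\mathbf P(\theta_k\in A_j)\ge\big(e^{a^2R^2/2}-o(1)\big)\pi(A_j). \tag{18}$$

**Concentration.** Apply part 2 of Lemma 3 to the mean-zero function $\{\mathbf 1_{A_j}-\mathbf P(\theta_k\in A_j)\}f^{(k)}$. For $l\ge k$ this gives
$$\big|\operatorname{Cov}\big(\mathbf 1_{A_j}(\theta_k),\mathbf 1_{A_j}(\theta_l)\big)\big|\lesssim2^{-(T_l-T_k)/(3\tau)} .$$
It follows that $T_{m_j}^{-1}\sum_{m_{j-1}\le k<m_j}\delta_{k+1}\mathbf 1_{A_j}(\theta_k)$ has variance $O(2^{-j})$. By (16), this is $o(\pi(A_j)^2)$. By (18), the mean of this sum is at least $(\frac12e^{a^2R^2/2}-o(1))\pi(A_j)$. Chebyshev's inequality now proves (17).

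**The test function.** Since $R$ is arbitrary, we can find unit balls $A^{(i)}$ tending to infinity and indices $m^{(i)}\to\infty$ such that
$$\mathbf P\big(\pi_{m^{(i)}}(A^{(i)})\ge4^i\pi(A^{(i)})\big)\ge1-2^{-i}.$$
Choose smooth functions $\chi_i\ge\mathbf 1_{A^{(i)}}$, supported in the doubled balls, with $\pi(\chi_i)\le2\pi(A^{(i)})$. Then $\varphi=\sum_i2^{-i}\chi_i/\pi(A^{(i)})$ is smooth and integrable. By the Borel–Cantelli lemma, almost surely $\pi_{m^{(i)}}(\varphi)\ge2^i$ for all large $i$. ∎

### 6.2 Heavy-tailed gradients

When $\alpha<1/p_H$, the displacement caused by the gradient error can exceed the Gaussian increment infinitely often. Rare large errors are known to affect the bias of SGLD (Paulin and Whalley, 2026). Here we use them to steer the chain into very small sets.

**Theorem 10 (The exponent $1/p_H$).** *Let $p_H\ge2$, $0<\alpha<1/p_H$, $\delta_m=m^{-\alpha}$ and $1\le p<\infty$. Let $d$ be large enough in terms of these parameters. For every target satisfying Assumption 2, there are a centred noise with $\sup_\theta\mathbf E|H(\theta,\mathcal U)|^{2p_H}<\infty$ and a non-negative $\varphi\in L^p(\pi)$ such that $\limsup_m\pi_m(\varphi)=\infty$ almost surely.*

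**Proof.** Choose $0<\kappa<\alpha/2$ with $\alpha p_H+(2p_H+2)\kappa<1$, and let $d>2p/\kappa$. For each large $j$, write $M=2^j$, $\gamma=M^{-\alpha}$ and $r=\gamma^{1/2}M^\kappa\le1$. Let $e_j(\theta)$ be the vector from $\theta$ to a nearest point of the lattice $r\mathbb Z^d$.

The variable $\mathcal U$ selects each of the labels $(j,+)$ and $(j,-)$ with probability $M^{2\kappa-1}$. In that case $H(\theta,\mathcal U)=\pm2e_j(\theta)/\gamma$. With the remaining probability, $H=0$. This noise is centred, and
$$\mathbf E|H(\theta,\mathcal U)|^{2p_H}\lesssim\sum_jM^{2\kappa-1+\alpha p_H+2p_H\kappa}<\infty .$$

For $M<k\le M+M^{1-\kappa}$, let $E_k$ be the event that $\mathcal U_k$ selects $(j,+)$ and $|\eta_k|\le1$. These events are independent, and the probability that none occurs is at most $\exp(-cM^\kappa)$. Each $E_k$ is also independent of $\theta_{k-1}$. By (4), the probability that some $E_k$ occurs with $|\theta_{k-1}|>\gamma^{-1/2}$ is $O(M^{\kappa-\alpha})$.

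Both bounds are summable in $j$. Almost surely, for all large $j$, some $E_k$ therefore occurs with $|\theta_{k-1}|\le\gamma^{-1/2}$. For this $k$, since $|\delta_k/\gamma-1|\le M^{-\kappa}$,
$$\big|\theta_k-\theta_{k-1}-e_j(\theta_{k-1})\big|\le\gamma|b(\theta_{k-1})|+M^{-\kappa}r\sqrt d+\gamma^{1/2}\le C\gamma^{1/2}.$$
Thus $\theta_k$ lies in the $C\gamma^{1/2}$-neighbourhood $A_j$ of the lattice.

By (3), $\pi(A_j)\lesssim(\gamma^{1/2}/r)^d=M^{-\kappa d}$. Hence $\varphi=\sum_j4^j\mathbf 1_{A_j}$ belongs to $L^p(\pi)$. We set it to zero on the null set where the sum is infinite, which the iterates $\theta_1,\theta_2,\dots$ almost surely avoid. At the indices $k$ found above,
$$\pi_{k+1}(\varphi)\ge M^2\,\delta_{k+1}/T_{k+1}\gtrsim M ,$$
which tends to infinity. ∎

### 6.3 Non-monotone schedules

The proof of Theorem 5 uses monotonicity only through Theorem 4. The next result measures what is lost without it.

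**Theorem 11 (The class $L\log L$).** *Let Assumption 2 hold.*

*(a) If monotonicity is removed from Assumption 1, then either condition of Theorem 5 still gives $\pi_m(\varphi)\to\pi(\varphi)$ almost surely whenever $\pi\big(|\varphi|\log(e+|\varphi|)\big)<\infty$.*

*(b) Let $0<\alpha<1$. Let $\Phi$ be non-decreasing on $[0,\infty)$, with $\Phi(0)=0$ and $x\le\Phi(x)=o(x\log x)$. There are step-sizes with $\delta_m\le m^{-\alpha}$ and $T_m\to\infty$, and a function $\varphi\ge0$ with $\pi(\Phi(\varphi))<\infty$, such that $\limsup_m\pi_m(\varphi)=\infty$ almost surely. This holds in particular for $H=0$.*

**Proof.** (a) It suffices to show that the sum in (9) is finite for $\varphi\ge0$ in this class. Let $\psi(x)=x^2$ on $[0,1]$ and $\psi(x)=2x-1$ on $[1,\infty)$. This function is convex and increasing, and it dominates $\min(x,1)^2$. By Jensen's inequality, the sum in (9) is at most
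$$\sum_n\pi\big(\psi(3\tau\varphi/n)\big)\lesssim\pi\big(\varphi\log(e+\varphi)\big).$$

(b) Start with $\delta_1=1$ and proceed in stages. At stage $i$, suppose that $l$ step-sizes have been chosen. Take $M=M_i$ large, put $N=\lceil\frac{1-\alpha}2M\log M\rceil$, and define
$$\delta_k=T_{k-1}/M\qquad\text{for }l<k\le l+N+1 .$$
These step-sizes are at most $eT_lM^{-(1+\alpha)/2}$. For $M$ large, they therefore satisfy $\delta_k\le k^{-\alpha}$, and the stage at least doubles $T$. We can also require that $(4i/N)\,\Phi(iM)\le2^{-i}$.

Let $A_i$ be the set of points whose first coordinate, multiplied by a large integer $Q$, has fractional part less than $2i/N$. As $Q\to\infty$, the mass of $A_i$ under a fixed density tends to $2i/N$, uniformly over translates of that density. Choose $Q$ so that $\pi(A_i)\le4i/N$, and so that every Gaussian law with covariance $\delta_kI$, for $k$ in this stage, gives $A_i$ mass at least $i/N$.

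Given the past and $\mathcal U_k$, the iterate $\theta_k$ has such a Gaussian law. With probability at least $1-e^{-i}$, we thus have $\theta_k\in A_i$ for some $l<k\le l+N$.

Put $\varphi=\sup_iiM_i\mathbf 1_{A_i}$, set to zero on the null set where it is infinite. Then $\pi(\Phi(\varphi))\le\sum_i2^{-i}$. At a visit to $A_i$ as above, we have $\pi_{k+1}(\varphi)\ge iM/(M+1)$. The Borel–Cantelli lemma concludes the proof. ∎

## 7. Illustrations

We apply the results to the two models considered by Teh et al. (2016) and to linear regression. In each case the prior is Gaussian, the gradient is estimated from a uniformly drawn subsample of the $N$ observations, and the step-sizes satisfy Assumption 1.

### 7.1 Linear Gaussian model

Let the observations have law $\mathrm N(\theta,\sigma_x^2)$, with prior $\mathrm N(0,\sigma_\theta^2)$. The drift is affine, and $H$ is bounded and does not depend on $\theta$. Theorem 9 applies, so the algorithm is $L^1$-consistent exactly when $\delta_m=O(1/\log m)$.

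An example is the reciprocal of the likelihood, whose posterior mean is the reciprocal of the marginal likelihood (Newton and Raftery, 1994). This function grows faster than any polynomial. It belongs to $L^p(\pi)$ only for $p<1+\sigma_x^2/(N\sigma_\theta^2)$, a range that shrinks to $p=1$ as the data set grows.

For linear regression, $H$ is affine in $\theta$. Theorem 5(i) with $\beta=1$ then covers every schedule with $\delta_m=O(\log^{-3}m)$.

### 7.2 Logistic regression

Each log-likelihood term has bounded derivatives of orders one to three. The prior therefore makes the drift dissipative, and $\nabla b$ is bounded and Lipschitz. The noise $H$ is bounded and Lipschitz in $\theta$, so its covariance is Lipschitz. Theorem 9 applies for every data set and every subsample size, and the condition $\delta_m=O(1/\log m)$ is again necessary and sufficient.

## 8. Conclusion

We have shown that SGLD with the usual subsampling estimators and decreasing polynomial step-sizes estimates every posterior expectation that exists, as exact MCMC methods do. The proof has two parts. A variational inequality controls Riemann sums of integrable functions along the diffusion, and it relies on reversibility and on monotone step-sizes. Density bounds in $L^r$, with $r$ of order $\log m$, then transfer this control to the algorithm. The three constructions of Section 6 show that the logarithmic threshold, the exponent $1/p_H$ and the monotonicity are properties of the algorithm and not of the proof.

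Two boundaries remain undetermined. For noise growing like $|\theta|^\beta$ with $\beta>0$, we do not claim that the exponent $1+2\beta$ in Theorem 5(i) is optimal. Under a moment assumption alone, we have not treated the case $\alpha=1/p_H$, and in a fixed dimension the critical exponent may be smaller than $1/p_H$.

## Appendix A. Proof of Lemma 3

For probability measures $\mu\ll\nu$ and $s\ge1$, write $I_s(\mu\,|\,\nu)=\int(d\mu/d\nu)^s\,d\nu$. This quantity is non-decreasing in $s$, and it does not increase when both measures are replaced by a marginal. The Cauchy–Schwarz inequality gives
$$I_s(\mu\,|\,\nu)^2\le I_{2s}(\mu\,|\,\lambda)\,I_{2s}(\lambda\,|\,\nu). \tag{19}$$

**One step.** Consider an $\varepsilon$-regular step of size $\delta$ from $x$, and let $Q$ be the law of the next position. Let $v=b(x)+\delta^{-1/2}\mathbf E\zeta$ and $G=\mathrm N(x+\delta v,\delta I)$. We compare $Q$ with $G$, and then $G$ with $P_\delta(x,\cdot)$. Throughout, $2\le s\le c/\varepsilon$ for a small enough constant $c$.

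For the first comparison we may take $s$ to be an integer. Let $\xi_1,\dots,\xi_s$ be independent copies of $\zeta-\mathbf E\zeta$. In standardized coordinates, $dQ/dG$ equals $\mathbf E\exp(\langle\xi_1,z\rangle-|\xi_1|^2/2)$. A Gaussian integration gives
$$I_s(Q\,|\,G)=\mathbf E\,e^S,\qquad S=\sum_{i<j}\langle\xi_i,\xi_j\rangle .$$
We have $\mathbf ES=0$. Two applications of Burkholder's inequality give $\|S\|_4^2\le Cs^2\,\mathbf E|\xi_1|^4\le Cs^2\varepsilon\delta$. Moreover $2S\le|\sum_i\xi_i|^2$ and $|\xi_i|^2\le4\varepsilon$, so Hoeffding's inequality gives $\mathbf Ee^{2S_+}\le C$. From $e^S\le1+S+S^2e^{S_+}$ we obtain
$$I_s(Q\,|\,G)\le1+Cs^2\varepsilon\delta .$$

For the second comparison, let $U_t=x+tv+W_t$ for $t\le\delta$, so that $U_\delta$ has law $G$. By Girsanov's theorem, the diffusion started at $x$ has density $\exp(N-\frac12\langle N\rangle)$ with respect to the law of $U$, where $N=\int_0^\delta\langle b(U_t)-v,dW_t\rangle$. The Cauchy–Schwarz inequality gives
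$$I_s\big(G\,|\,P_\delta(x,\cdot)\big)\le\mathbf E\,e^{-(s-1)(N-\langle N\rangle/2)}\le\big(\mathbf E\,e^{2s^2\langle N\rangle}\big)^{1/2}.$$
Since $b$ is Lipschitz, $|v-b(x)|^2\le\varepsilon$ and $\delta\le\varepsilon$,
$$\langle N\rangle\le C\delta\Big(\varepsilon+\varepsilon^2|x|^2+\sup_{t\le\delta}|W_t|^2\Big).$$
When $s\delta$ is small, Brownian scaling gives $\mathbf E\exp(Cs^2\delta\sup_{t\le\delta}|W_t|^2)\le\exp(C's^2\delta^2)$. Combining the two comparisons through (19), we find
$$I_s\big(Q\,|\,P_\delta(x,\cdot)\big)\le\exp\big\{Cs^2\varepsilon\delta\,(1+\varepsilon|x|^2)\big\}. \tag{20}$$

**Proof of part 1.** Let $\Psi=4Cs^2\varepsilon\sum_{i\in B}\delta_i(1+\varepsilon|z_{i-1}|^2)$. Applying (20) with exponent $2s$ to one step after another gives $\nu_B(D_B^{2s}e^{-\Psi})\le1$. By the Cauchy–Schwarz inequality, Jensen's inequality and stationarity,
$$\nu_B(D_B^s)^2\le\nu_B(e^\Psi)\le\pi\Big(\exp\big\{12\tau Cs^2\varepsilon\,(1+\varepsilon|\theta|^2)\big\}\Big).$$
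By (3), we have $\pi(e^{\lambda|\theta|^2})\le e^{C\lambda}$ for small $\lambda>0$. Hence, after decreasing $c$,
$$\|D_B\|_s\le e^{Cs\varepsilon}\qquad\text{for }2\le s\le c/\varepsilon. \tag{21}$$
Since $\nu_B(D_B)=1$, this gives $\|D_B-1\|_2^2\le C\varepsilon$. By interpolation,
$$\|D_B-1\|_4\le\|D_B-1\|_2^{1/3}\,\|D_B-1\|_8^{2/3}\le C\varepsilon^{1/6}.$$

**Proof of part 2.** Let $t$ be the duration of $B$. Use (8), Hölder's inequality, and (5) with $p=r=3/2$. This gives
$$\big|\pi\big(g\,(K_B-P_t)f\big)\big|\le\|D_B-1\|_4\,\|f(z_-)g(z_+)\|_{4/3}\le C\varepsilon^{1/6}\|f\|_2\|g\|_2 .$$
If $\varepsilon_0$ is small, this and (6) give the first claim. The second follows from $K_Bf-1=K_B(f-1)+(K_B-P_t)1$.

**Proof of part 3.** Let $y\ge1$ and $s=1+8y$. The conjugate exponent of $s$ is $s'=1+1/(8y)$. Define $p$ and $r$ by
$$ps'=1+y,\qquad rs'=1+\frac1{2y}.$$
Then $p-1\ge7y/9$ and $r-1\ge1/(3y)$, so (5) applies to $|f|^{s'}$ and $|g|^{s'}$. By (8) and Hölder's inequality,
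$$|\pi(g\,K_Bf)|\le\|D_B\|_s\,\|f\|_{1+y}\,\|g\|_{1+1/(2y)} .$$
By duality and (21), $\|K_Bf\|_{1+2y}\le e^{Cy\varepsilon}\|f\|_{1+y}$ whenever $y\varepsilon$ is small enough. Apply this with $y=1,2,\dots,2^{n-1}$. The product of the constants is at most $e^{C2^n\varepsilon}$, which is bounded.

**Proof of part 4.** The conditional law of $\theta_k$ is a mixture of laws $\mathrm N(\mu,\delta_kI)$ with $|\mu|\le C(1+L)$. By (3), the density of each with respect to $\pi$ is at most
$$C\delta_k^{-d/2}\exp\Big\{C|\theta|^2-\frac{|\theta-\mu|^2}{2\delta_k}\Big\}\le C\delta_k^{-d/2}e^{2C|\mu|^2},$$
provided that $\varepsilon_0\le1/(4C)$. ∎

## Appendix B. Proof of Lemma 8

Let $\mathsf g(x,\cdot)$ be the density of $\mathrm N(x+\delta b(x),\delta I)$, and put $\varrho=1+\delta^{1/2}|x|$. Realize $y$ as $X^x_\delta$, where $X^x$ solves (1) from $x$. For every $p<\infty$,
$$\Big\|\sup_{t\le\delta}|X^x_t-x|\Big\|_p\lesssim\delta^{1/2}\varrho. \tag{22}$$
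Reversibility gives $\pi(y)\mathsf p_\delta(y,x)=\pi(x)\mathsf p_\delta(x,y)$. Therefore
$$\frac{\mathsf q(y,x)}{\mathsf p_\delta(y,x)}=\frac{\mathsf g(x,y)}{\mathsf p_\delta(x,y)}\cdot\frac{\pi(y)\,\mathsf g(y,x)}{\pi(x)\,\mathsf g(x,y)}\cdot\frac{\mathsf q(y,x)}{\mathsf g(y,x)} .$$
We bound the expected logarithm of each factor from below.

**First factor.** Its expected logarithm is minus a relative entropy. By Girsanov's theorem and (22), it is at least
$$-\tfrac12\,\mathbf E\int_0^\delta|b(X^x_t)-b(x)|^2\,dt\ge-C\delta^2\varrho^2 .$$

**Second factor.** This is the acceptance ratio of the Metropolis-adjusted Langevin algorithm (see, for example, Bou-Rabee and Vanden-Eijnden, 2010). Expanding the squares shows that its logarithm equals
$$\Big\{\log\frac{\pi(y)}{\pi(x)}-\langle y-x,\,b(x)+b(y)\rangle\Big\}+\frac\delta2\big\{|b(x)|^2-|b(y)|^2\big\}.$$
The first bracket is the error of the trapezoidal rule for the integral of $2b$ along the segment from $x$ to $y$. Since $\nabla b$ is Lipschitz, it is $O(|y-x|^3)$. By (22), its expectation is $O(\delta^{3/2}\varrho^3)$.

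**Third factor.** Put $z=\delta^{-1/2}\{x-y-\delta b(y)\}$, $h=\frac12H(y,\mathcal U)$ and $\Sigma(y)=\operatorname{Cov}_{\mathcal U}(h)$. The logarithm of this factor is $F(\delta^{1/2})$, where
$$F(t)=\log\mathbf E_{\mathcal U}\exp\big(t\langle h,z\rangle-t^2|h|^2/2\big).$$
We have $F(0)=F'(0)=0$ and $F''(0)=\langle z,\Sigma(y)z\rangle-\operatorname{tr}\Sigma(y)$. Since $h$ is bounded, $|F'''|\lesssim(1+|z|)^3$ on $[0,1]$. Thus
$$F(\delta^{1/2})\ge\frac\delta2\big\{\langle z,\Sigma(y)z\rangle-\operatorname{tr}\Sigma(y)\big\}-C\delta^{3/2}(1+|z|)^3 .$$

Let $z_0=-\delta^{-1/2}W_\delta-2\delta^{1/2}b(x)$. By (22), $\|z-z_0\|_p\lesssim\delta\varrho$ and $\|z\|_p\lesssim\varrho$ for every $p<\infty$. Since $\Sigma$ is bounded and Lipschitz, replacing $\Sigma(y)$ by $\Sigma(x)$ and $z$ by $z_0$ changes the expectation of the leading term by $O(\delta^{3/2}\varrho^3)$. After these replacements, that expectation is
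$$2\delta^2\,\langle b(x),\Sigma(x)\,b(x)\rangle\ge0 .$$
Adding the three bounds proves the lemma. ∎
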